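# Limits of Partial Optimality in the Preordering Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The preordering problem asks for a reflexive and transitive relation of maximum total value on a finite set. Stein, Irmai and Andres solve this NP-hard problem partially, by conditions that fix individual variables, and test their join condition heuristically. We establish how far such results can be improved in polynomial time. Firstly, one minimum cut decides the join condition once one term on its right-hand side is doubled. Assuming the Unique Games Conjecture and P ≠ NP, this factor is optimal: with any constant below 2 in its place, no sound polynomial-time algorithm, of whatever kind, fixes all variables that satisfy the condition strictly. Secondly, assuming only P ≠ NP, every sound polynomial-time algorithm fails to fix even one variable on infinitely many instances with values in $\{-1,1\}$.

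**Contents.** 1 Introduction · 2 Related Work · 3 Partial Optimality Conditions · 4 Limits of the Join Condition · 5 Limits of Fixation · 6 Conclusion · A Proofs

## 1 Introduction

A *preorder* groups the elements of a set into clusters and orders these clusters partially. In the preordering problem, every ordered pair of elements has a real value, and the task is to find a preorder whose pairs have maximum total value. Applications range from molecular diagnostics (Böcker et al., 2009) to social networks (Irmai et al., 2026).

Stein et al. (2026) solve the problem partially, by conditions under which a variable can be fixed without losing optimality. They decide their *cut condition* exactly, by maximum flows. Their *join condition* depends on a partition into three sets, for which they search heuristically. On their hardest synthetic instances, no variable is fixed. This raises two questions. How much of the join condition can be exploited efficiently? And can better conditions guarantee some progress on every instance?

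To the first question, the answer is a sharp threshold. If one of the three terms of the join condition is counted twice, one minimum cut decides the condition (Thm. 1). Assuming the Unique Games Conjecture (UGC) and P ≠ NP, no smaller constant is achievable, even by algorithms that use entirely different certificates (Thm. 3). Under the same assumptions, what is lost below the threshold can be almost all variables (Cor. 1).

To the second question, the answer is negative unless P = NP. No polynomial-time algorithm correctly fixes one variable of every instance with values in $\{-1,1\}$, even though the algorithm may choose the variable (Thm. 4). The proofs are collected in App. A.

### 1.1 Problem statement

We adopt the notation of Stein et al. (2026). By $P_V$ we denote the set of ordered pairs $pq$ of distinct elements of a finite set $V$. For real $t$, let $t^+=\max\{t,0\}$ and $t^-=\max\{-t,0\}$.

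**Definition 1** (Wakabayashi, 1998). Let $X_V$ consist of all $x\in\{0,1\}^{P_V}$ with $x_{pq}+x_{qr}-x_{pr}\le 1$ for all distinct $p,q,r\in V$. For $c\in\mathbb{R}^{P_V}$, the instance $\mathrm{POP}_{V,c}$ of the *preordering problem* is to maximize $\varphi_c(x)=\sum_{pq\in P_V}c_{pq}x_{pq}$ over $X_V$.

When $x$ is clear, we write $p\lesssim q$ if $p=q$ or $x_{pq}=1$.

**Definition 2.** A deterministic algorithm is *sound* if, for every instance with rational values, it outputs a partial function from $P_V$ to $\{0,1\}$, possibly empty, that agrees with some optimal solution. It *fixes* the variables in the domain of this function.

Soundness does not restrict the technique. It covers improving maps, bounds from relaxations, and any combination or iteration of these.

## 2 Related Work

The preordering problem is shown to be NP-hard by Wakabayashi (1998). Its restriction to values in $\{-1,1\}$ is transitivity editing, whose decision version is shown to be NP-complete by Weller et al. (2012). Rules for fixing variables are given by Böcker et al. (2009), Weller et al. (2012) and Stein et al. (2026). The last of these works applies $\alpha\beta$-swaps (Boykov et al., 2001) to the join condition and gives neither a guarantee nor a lower bound. For clustering, the corresponding edge condition is decided by minimum cuts (Lange et al., 2019).

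Closest to the search problem of the join condition is linear 3-cut. There, a digraph is split into three ordered parts, each containing a prescribed terminal, so as to minimize the weight of the backward edges. Bérczi et al. (2020) improve the trivial approximation factor 2 to $\sqrt2$ and prove this optimal under the UGC. Linear 3-cut is a special case of our search problem, since two very negative pairs confine an element to the middle part. Their result therefore implies a lower bound of $\sqrt2$ for the search. We raise this bound to the optimal 2 and extend it to all sound algorithms. Our reduction starts from the hardness of feedback vertex set due to Svensson (2013). Our algorithm adapts the layered network of Ishikawa (2003).

The UGC is due to Khot (2002). A proof is announced in a preprint by OpenAI (2026). With that result, P ≠ NP is the only assumption in this article. We state the UGC wherever it is used.

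Variables that take the same value in all solutions are also known as the backbone. Kilby et al. (2005a,b) prove that backbones are hard to approximate for satisfiability and the traveling salesperson problem. For correlation clustering, Cao and Xu (2026) show that it is hard to decide whether a *prescribed* pair is joined in all optimal solutions. In our Thm. 4, the algorithm chooses the pair, so the reduction must not contain a single predictable variable. The last step of our proof is the pruning argument of Selman (1979) for P-selective sets.

## 3 Partial Optimality Conditions

We recall the conditions of Stein et al. (2026). Variables fixed earlier are recorded in a partial function $\hat x$ from $P_V$ to $\{0,1\}$, with the convention $\hat x_{pp}=1$. It has a completion in $X_V$ and is *closed*, i.e., defined on every pair on which all its completions agree. Closures are computed efficiently by constraint propagation (their Prop. 2). The problem restricted to the completions of $\hat x$ is written $\mathrm{POP}_{V,c}[\hat x]$.

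Fix $ij\in P_V\setminus\operatorname{dom}\hat x$. For $pq\in P_V$, define the following weights, taking the first case that applies:

$$
a_{pq}=\begin{cases}0&\hat x_{pq}=0\\ \infty&\hat x_{pq}=1\\ c^+_{pq}&\text{otherwise,}\end{cases}
\qquad
b_{pq}=\begin{cases}0&\hat x_{pi}=0\ \text{ or }\ \hat x_{jq}=0\ \text{ or }\ \hat x_{pq}=1\\ \infty&\hat x_{pq}=0\\ c^-_{pq}&\text{otherwise.}\end{cases}
$$

For $\hat x=\emptyset$, these are simply $a=c^+$ and $b=c^-$. We write $a(P)$ and $b(P)$ for sums over a set $P$ of pairs.

**Definition 3.** A *candidate* for $ij$ is a pair of disjoint sets $U,U'\subseteq V$ with $i\in U$ and $j\in U'$. With $U''=V\setminus(U\cup U')$, its *terms* are

$$
r_1=a(U'\times U),\qquad r_2=a(U'\times U'')+a(U''\times U),\qquad r_3=b(U\times U').
$$

**Proposition 1** (Stein et al., 2026, Thms. 1 and 2, Cor. 3).

1. *Cut condition.* If $c^-_{ij}\ge a(S\times(V\setminus S))$ for some $S\subseteq V$ with $i\in S$ and $j\notin S$, then $\mathrm{POP}_{V,c}[\hat x]$ has an optimal solution with $x_{ij}=0$.
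2. *Join condition.* If $c^+_{ij}\ge r_1+r_2+r_3$ for some candidate, then $\mathrm{POP}_{V,c}[\hat x]$ has an optimal solution with $x_{ij}=1$.

The infinite weights express their criteria for preserving $\hat x$.

**Lemma 1.** If a condition of Prop. 1 holds with strict inequality, its conclusion holds for every optimal solution of $\mathrm{POP}_{V,c}[\hat x]$.

To measure how much of the join condition an algorithm exploits, we weight its terms.

**Definition 4.** For $\lambda\in[1,\infty)^3$, the pair $ij$ satisfies the *$\lambda$-join condition* if some candidate has

$$
c^+_{ij}\ \ge\ \lambda_1r_1+\lambda_2r_2+\lambda_3r_3. \tag{1}
$$

An algorithm *subsumes* this condition if, in every instance, it fixes to 1 every variable $x_{ij}$ for which some candidate satisfies (1) strictly, with $\hat x=\emptyset$.

We ask only for the strict case because two variables that satisfy (1) with equality need not be fixable together.

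## 4 Limits of the Join Condition

### 4.1 Algorithm

The pairs in $U'\times U$ both leave $U'$ and enter $U$. Charging them once for each of these two dicuts makes the search tractable.

**Theorem 1.** For any $V$, $c$, $\hat x$ and $ij\notin\operatorname{dom}\hat x$, a candidate that minimizes $2r_1+r_2+r_3$ is found by one minimum cut computation in a digraph with $2|V|$ nodes. This decides the $(2,1,1)$-join condition and minimizes $r_1+r_2+r_3$ up to a factor of 2.

Swap moves that start from this candidate and never increase $r_1+r_2+r_3$ inherit the guarantee.

### 4.2 Lower Bound

Hardness of finding a good candidate would not suffice for a bound on all sound algorithms, as the variable might be fixed by other means. We therefore construct instances in which the join condition is also *necessary*.

A *feedback vertex set* of a digraph $G$ is a set of nodes whose removal makes $G$ acyclic. Let $f(G)$ be its minimum size.

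**Definition 5.** Let $G=(Q,E)$ be a digraph with $n\ge1$ nodes, and let $k\ge0$. The instance $I(G,k)$ has the elements $i$, $j$ and $v_0,\dots,v_n$ for every $v\in Q$. Its values are

- $k$ on the pair $ij$;
- $+1$ on the pairs of the *line* $j\to v_0\to v_1\to\dots\to v_n\to i$, for every $v\in Q$;
- $-1$ on the *guard pairs* $v_0j$ and $iv_n$, for every $v\in Q$;
- $-1$ on $w_tv_{t-1}$, for every $vw\in E$ and $t\in\{1,\dots,n\}$;
- $0$ on all other pairs.

A solution $x$ *disagrees* with $pq$ if $c_{pq}>0$ and $x_{pq}=0$, or if $c_{pq}<0$ and $x_{pq}=1$. Let $\Delta(x)$ be the sum of $|c_{pq}|$ over all $pq\ne ij$ with which $x$ disagrees. Maximizing $\varphi_c$ is equivalent to minimizing

$$
\ell(x)=k(1-x_{ij})+\Delta(x). \tag{2}
$$

Setting $x_{ij}=1$ forces every line to be broken. For the lines that are broken only once, the positions of the breaks act as a topological order.

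**Lemma 2.** In $I(G,k)$ with $\hat x=\emptyset$:

1. Some $x\in X_V$ has $x_{ij}=0$ and $\Delta(x)=0$.
2. Every $x\in X_V$ with $x_{ij}=1$ has $\Delta(x)\ge n+f(G)$.
3. Some candidate for $ij$ has $(r_1,r_2,r_3)=(n-f(G),\,2f(G),\,0)$.

**Theorem 2.** For $I(G,k)$ with $\hat x=\emptyset$, the following are equivalent:

- (a) $k\ge n+f(G)$;
- (b) $ij$ satisfies the join condition;
- (c) some optimal solution has $x_{ij}=1$.

Hence, deciding the join condition is NP-complete. Unless P = NP, no sound polynomial-time algorithm subsumes the $(1,1,1)$-join condition.

**Example 1.** Every line leaves $U'$ and enters $U$. Together with Lemma 2(3), this shows that the minimum of $2r_1+r_2+r_3$ is $2n$ for every $G$. Thus, the $(2,1,1)$-join condition holds precisely for $k\ge2n$. The true threshold $n+f(G)$ is $n$ if $G$ is acyclic, and $2n-1$ if $G$ is the complete loopless digraph.

The two ends of this range are hard to tell apart.

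**Proposition 2** (Svensson, 2013, Thm. 1.1 and the remark following it). Assume the UGC. For every $\varepsilon\in(0,\frac12)$, it is NP-hard to distinguish digraphs on $n$ nodes with $f(G)\le\varepsilon n$ from those with $f(G)\ge(1-\varepsilon)n$.

**Theorem 3.** Let $\lambda\in[1,\infty)^3$ be fixed.

1. If $\lambda_1\ge2$, some sound polynomial-time algorithm subsumes the $\lambda$-join condition.
2. If $\lambda_1<2$, no sound polynomial-time algorithm does, assuming the UGC and P ≠ NP. This holds already for instances in which all values except $c_{ij}$ lie in $\{-1,0,1\}$ and some preorder disagrees only with $ij$.

In particular, under these assumptions, no constants $\lambda_2$ and $\lambda_3$ are large enough to compensate for any $\lambda_1<2$.

### 4.3 Number of Fixed Variables

Stein et al. (2026) evaluate conditions by the fraction of the $|V|(|V|-1)$ variables they fix. In this measure, one missed join can cost almost everything.

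**Corollary 1.** Assume the UGC and P ≠ NP. Let $\lambda\in[1,\infty)^3$ with $\lambda_1<2$, and let $\eta>0$. For every sound polynomial-time algorithm, there are arbitrarily large instances such that:

1. the algorithm fixes at most $|V|^{1+\eta}$ variables;
2. one application of the $\lambda$-join condition, followed by cut conditions and constraint propagation, fixes all but at most $|V|^{1+\eta}$ variables.

## 5 Limits of Fixation

We turn to the weakest useful guarantee, that of fixing one variable. NP-hardness of the problem does not exclude it directly. Once a variable is fixed, the remaining problem is a constrained one. Encoding the constraint by large values or by copies of elements creates variables that are trivial to fix. We avoid such variables by means of an instance in which very different preorders compete.

**Definition 6.** Let $m\ge1000$ and $d\ge0$ be integers with $g:=3m-d(d-1)\ge0$. Let $V$ be the disjoint union of *parts* $A,B,C$ with $|A|=|C|=m$ and $|B|=m+d$. Let $c^0_{pq}=-1$ if $p$ and $q$ lie in the same part, and $c^0_{pq}=+1$ otherwise.

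A *ranking* is an ordering $(L_1,L_2,L_3)$ of the parts. Its *forward* pairs are those in $L_s\times L_t$ with $s<t$, and its *backward* pairs are their reverses. Its *stack* is the element of $X_V$ that equals 1 precisely on the forward pairs. A solution *follows* the ranking if it equals 0 on all backward pairs and 1 on $L_1\times L_3$. By $\mathbf 1$ we denote the solution that equals 1 everywhere.

A *cross triple* $pqr$ has distinct $p,r$ in one part and $q$ in another. It is *tight* for $x$ if $x_{pq}+x_{qr}-x_{pr}=1$. A set is *tight* if all cross triples in it are.

**Lemma 3.** Let $x\in X_V$, and let $R\subseteq V$ be tight, with at least three elements in each part. Then $x$ agrees on $P_R$ with $\mathbf 1$ or with one of the six stacks.

These seven alternatives persist when a few values are changed.

**Lemma 4.** Let $c\in\{-1,1\}^{P_V}$ differ from $c^0$ on at most $m/1000$ pairs. Then every optimal solution of $\mathrm{POP}_{V,c}$ equals $\mathbf 1$ or follows a ranking.

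Let $\Pi$ be the problem of deciding whether an instance with values in $\{-1,1\}$ has optimal value at least a given integer. It is NP-complete (Weller et al., 2012). We embed two inputs of $\Pi$ so that the first is rewarded in the ranking $(A,B,C)$ and the second in the opposite ranking.

**Lemma 5.** From two inputs $J_1,J_2$ of $\Pi$, one can compute in polynomial time an instance $\mathrm{POP}_{V,c}$ with values in $\{-1,1\}$ and disjoint sets $S_1,S_2\subseteq P_V$ such that:

1. If neither input is a yes-instance, $\mathbf 1$ is the only optimal solution.
2. If $J_s$ is the only yes-instance, every optimal solution $x$ has $x^{-1}(1)\subseteq S_s$.

Thus, either value of any variable excludes one of three cases. This suffices to solve satisfiability.

**Theorem 4.** Unless P = NP, every sound polynomial-time algorithm fixes no variable at all on some arbitrarily large instances with values in $\{-1,1\}$. This holds even if soundness is required only for instances with such values.

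## 6 Conclusion

We determine the extent to which the join condition of Stein et al. (2026) can be applied efficiently. With one term doubled, it is a minimum cut problem. With any smaller constant, it is beyond all sound polynomial-time algorithms, assuming the UGC and P ≠ NP. Moreover, unless P = NP, instances on which nothing is fixed remain for every efficient method, already in transitivity editing. These are worst-case statements. We do not examine empirically how the candidate of Thm. 1 compares with that of the swap heuristic.

## References

- K. Bérczi, K. Chandrasekaran, T. Király and V. Madan. A tight $\sqrt2$-approximation for linear 3-cut. *Mathematical Programming*, 184:411–443, 2020.
- S. Böcker, S. Briesemeister and G. W. Klau. On optimal comparability editing with applications to molecular diagnostics. *BMC Bioinformatics*, 10(1):S61, 2009.
- Y. Boykov, O. Veksler and R. Zabih. Fast approximate energy minimization via graph cuts. *IEEE TPAMI*, 23(11):1222–1239, 2001.
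- Y. Cao and Y. Xu. Optimal approximation for constrained correlation clustering via repulsion. arXiv:2611.04784, 2026.
- J. Irmai, M. Moeller and B. Andres. Algorithms for the preordering problem and their application to the task of jointly clustering and ordering the accounts of a social network. *TMLR*, 2026.
- H. Ishikawa. Exact optimization for Markov random fields with convex priors. *IEEE TPAMI*, 25(10):1333–1336, 2003.
- R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.
- S. Khot. On the power of unique 2-prover 1-round games. In *STOC*, 2002.
- P. Kilby, J. Slaney, S. Thiébaux and T. Walsh. Backbones and backdoors in satisfiability. In *AAAI*, 2005a.
- P. Kilby, J. Slaney and T. Walsh. The backbone of the travelling salesperson. In *IJCAI*, 2005b.
- J.-H. Lange, B. Andres and P. Swoboda. Combinatorial persistency criteria for multicut and max-cut. In *CVPR*, 2019.
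- OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, 2026.
- A. L. Selman. P-selective sets, tally languages, and the behavior of polynomial time reducibilities on NP. *Mathematical Systems Theory*, 13:55–65, 1979.
- D. Stein, J. Irmai and B. Andres. Partial optimality in the preordering problem. arXiv:2602.17346, 2026.
- O. Svensson. Hardness of vertex deletion and project scheduling. *Theory of Computing*, 9:759–781, 2013. Numbering as in arXiv:1206.3408.
- Y. Wakabayashi. The complexity of computing medians of relations. *Resenhas IME-USP*, 3(3):323–349, 1998.
- M. Weller, C. Komusiewicz, R. Niedermeier and J. Uhlmann. On making directed graphs transitive. *JCSS*, 78(2):559–574, 2012.

## A Proofs

### Proof of Lemma 1

Strictness implies $c_{ij}<0$ for the cut condition and $c_{ij}>0$ for the join condition. Decrease $|c_{ij}|$ slightly. The right-hand side does not change, so the condition still holds. Hence, the modified problem has an optimal solution $x$ with the asserted value of $x_{ij}$. Restoring $c_{ij}$ makes $x$ strictly better than every completion of $\hat x$ with the other value. ∎

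### Proof of Theorem 1

Introduce two nodes $p^1,p^2$ for every $p\in V$, and the following edges:

- $p^1\to q^1$ and $p^2\to q^2$, each of capacity $a_{pq}$, for $pq\in P_V$;
- $q^1\to p^2$ of capacity $b_{pq}$, for $pq\in P_V$;
- $p^1\to p^2$ of infinite capacity, for $p\in V$.

The source is $j^1$ and the sink is $i^2$. Every set of nodes has the form

$$
S=\{p^1\mid p\in U'\}\cup\{p^2\mid p\notin U\}
$$

for unique $U,U'\subseteq V$. It contains the source and not the sink if and only if $j\in U'$ and $i\in U$. No edge $p^1\to p^2$ leaves it if and only if $U\cap U'=\emptyset$. So every cut of finite capacity comes from a candidate. The cut of a candidate has capacity

$$
a(U'\times(V\setminus U'))+a((V\setminus U)\times U)+b(U\times U')=2r_1+r_2+r_3.
$$

Hence, a minimum cut of finite capacity yields a minimizer. If there is no finite cut, all candidates have infinite value, and any candidate will do. The approximation guarantee follows from

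$$
r_1+r_2+r_3\le 2r_1+r_2+r_3\le2(r_1+r_2+r_3).\qquad∎
$$

### Proof of Lemma 2

(1) Let $x$ be the transitive closure of the lines. No pair of $x$ leaves $i$ or enters $j$. Thus, $x_{ij}=0$, and $x$ contains no guard pair. From $w_t$, only $i$ and the elements $w_{t'}$ with $t'>t$ are reached. Thus, $x$ contains no pair $w_tv_{t-1}$, and $\Delta(x)=0$.

(2) Let $x_{ij}=1$. For $v\in Q$, let $\Delta_v$ count the disagreements on the line of $v$ and on its two guard pairs.

Suppose $x$ contains all $n$ inner pairs $v_{t-1}v_t$. Then either $v_ni$ is missing, or $v_0\lesssim i\lesssim j$. Likewise, either $jv_0$ is missing, or $i\lesssim j\lesssim v_n$. Thus, $\Delta_v\ge2$ in this case.

Consequently, $\Delta_v\ge1$ for all $v$. For $v$ in $Q_1=\{v\mid\Delta_v=1\}$, the only disagreement is a missing inner pair $v_{\tau(v)-1}v_{\tau(v)}$, which defines $\tau(v)\in\{1,\dots,n\}$.

Call $vw\in E$ *bad* if $v,w\in Q_1$ and $\tau(v)\ge\tau(w)$. For a bad edge and $t=\tau(v)$, the unbroken portions of the lines give

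$$
w_t\lesssim i\lesssim j\lesssim v_{t-1}.
$$

So $x$ disagrees with $w_tv_{t-1}$. These pairs are distinct for distinct bad edges and are not counted in any $\Delta_v$. With $\beta$ the number of bad edges, we obtain

$$
\Delta(x)\ge n+|Q\setminus Q_1|+\beta.
$$

Remove from $G$ the set $Q\setminus Q_1$ and the tails of all bad edges. Along every remaining edge, $\tau$ increases strictly, so no cycle remains. Hence, $|Q\setminus Q_1|+\beta\ge f(G)$.

(3) Let $F$ be a minimum feedback vertex set. Choose $\tau\colon Q\setminus F\to\{1,\dots,n\}$ strictly increasing along the edges of $G-F$. Define

$$
U'=\{j\}\cup\{v_t\mid v\notin F,\ t<\tau(v)\},\qquad U=\{i\}\cup\{v_t\mid v\notin F,\ t\ge\tau(v)\}.
$$

The line of any $v\notin F$ contributes 1 to $r_1$ and nothing to $r_2$. The line of any $v\in F$ contributes nothing to $r_1$, and its first and last pair contribute 2 to $r_2$. The pair $ij$ lies in $U\times U'$ and has $c^-_{ij}=0$.

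No guard pair lies in $U\times U'$, because $v_0\notin U$ and $v_n\notin U'$. If $w_tv_{t-1}\in U\times U'$, then $v,w\notin F$ and $\tau(w)\le t\le\tau(v)$, so $vw\notin E$. Thus, $r_3=0$. ∎

### Proof of Theorem 2

Lemma 2(3) shows that (a) implies (b), and Prop. 1 shows that (b) implies (c). Now let $x$ be optimal with $x_{ij}=1$. By (2) and Lemma 2(1), $\Delta(x)=\ell(x)\le k$. By Lemma 2(2), (a) follows.

A candidate certifies the join condition, so deciding it is in NP. Deciding $f(G)\le\kappa$ for a given integer $\kappa\ge0$ is NP-complete (Karp, 1972). It is equivalent to (b) for $k=n+\kappa$.

For the last claim, let $k=n+\kappa+\frac12$. If $f(G)\le\kappa$, the join condition holds strictly, and a subsuming algorithm fixes $x_{ij}=1$. Otherwise, (c) fails, and a sound algorithm does not fix $x_{ij}=1$. ∎

### Proof of Theorem 3

(1) Apply Thm. 1 with $\hat x=\emptyset$ to every pair. Fix to 1 the variables that satisfy the $(2,1,1)$-join condition strictly. These include all that satisfy the $\lambda$-join condition strictly. By Lemma 1, they equal 1 in every optimal solution, so the algorithm is sound.

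(2) Choose a rational $\varepsilon\in(0,\frac12)$ such that

$$
\lambda_1+3\lambda_2\varepsilon<2-2\varepsilon. \tag{3}
$$

Given $G$, construct $I(G,k)$ with $k=(2-2\varepsilon)n$. By Def. 5 and Lemma 2(1), this instance has the stated form.

If $f(G)\le\varepsilon n$, the candidate of Lemma 2(3) has

$$
\lambda_1r_1+\lambda_2r_2+\lambda_3r_3\le(\lambda_1+2\lambda_2\varepsilon)n<k.
$$

A subsuming algorithm therefore fixes $x_{ij}=1$.

If $f(G)\ge(1-\varepsilon)n$, then $k<n+f(G)$. By Thm. 2, a sound algorithm does not fix $x_{ij}=1$.

So a sound, subsuming polynomial-time algorithm distinguishes the two cases of Prop. 2, which implies P = NP. ∎

### Proof of Corollary 1

Let $\varepsilon$ satisfy (3), let $G$ belong to one of the two cases of Prop. 2, and let $k=(2-2\varepsilon)n$. Taking disjoint copies of $G$ preserves $f(G)/n$. We may thus assume that $n$ exceeds $1/\varepsilon$ and any other given constant.

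Let $V_0$ be the set of elements of $I(G,k)$. Add an element $z$ and a set $Y$ of $(2|V_0|+2)^{\lceil1/\eta\rceil}$ further elements. For distinct $u,u'\in Y$, define

$$
c_{jz}=c_{zu}=c_{uj}=1,\qquad c_{iz}=-2,\qquad c_{uu'}=-|Y|^{-2}.
$$

All other new pairs have value 0. The construction takes polynomial time. At most $2(|V_0|+1)|V|\le|V|^{1+\eta}$ pairs lie outside $P_Y$. Let $\Delta$ and $\ell$ now refer to the enlarged instance.

*Case $f(G)\ge(1-\varepsilon)n$.* Consider the transitive closure of all positive pairs other than $ij$. In it, $Y\cup\{j,z\}$ is a cluster that is not reached from outside, and no pair leaves $i$. As in Lemma 2(1), it contains no negative pair outside $P_Y$. So it has $\ell<k+1$.

Every $x$ with $x_{ij}=1$ disagrees with $jz$ or with $iz$. By Lemma 2(2), it has $\ell(x)\ge n+f(G)+1>k+1$. Thus, every optimal $x$ has $x_{ij}=0$ and $\Delta(x)<1$. It follows that $u\lesssim j\lesssim z\lesssim u'$ for all $u,u'\in Y$. Hence, every optimal solution equals 1 on $P_Y$.

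*Case $f(G)\le\varepsilon n$.* We fix variables in four steps.

1. Take the candidate of Lemma 2(3), with $Y\cup\{z\}\subseteq U''$. Only $jz$ adds to its terms, so $r_1\le n$, $r_2=2f(G)+1\le3\varepsilon n$ and $r_3=0$. By (3), the $\lambda$-join condition fixes $x_{ij}=1$.
2. The cut condition with $S=V\setminus\{z\}$ reads $2\ge1$ and fixes $x_{iz}=0$.
3. Constraint propagation fixes $x_{jz}=0$.
4. For $uu'\in P_Y$, the only positive pair that leaves $S=V_0\cup\{u\}$ is $jz$, which is fixed to 0. The only pair fixed to 1 is $ij$, which lies within $S$. So the cut condition has right-hand side 0 and fixes $x_{uu'}=0$.

These instances thus have property 2. All inequalities used are strict. By Lemma 1, applied step by step, every optimal solution equals 0 on $P_Y$.

Suppose a sound polynomial-time algorithm fixes more than $|V|^{1+\eta}$ variables on all sufficiently large instances of the second case. Then it fixes some variable in $P_Y$ to 0 in the second case, and never does so in the first. By Prop. 2, P = NP. ∎

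### Proof of Lemma 3

All elements in this proof are taken from $R$.

Firstly, suppose $x_{pr}=0$ for all distinct $p,r$ in a common part. Let $L$ be a part and $q\notin L$. Tightness gives $x_{pq}+x_{qr}=1$ for all distinct $p,r\in L$. For any two elements of $L$ there is a third. So $x_{pq}$ does not depend on $p\in L$, and $x_{qr}$ does not depend on $r\in L$.

Hence, for distinct parts $L$ and $L'$, the solution $x$ is constant on $L\times L'$ and on $L'\times L$, and exactly one of the two constants is 1. Transitivity rules out a cyclic arrangement of the three parts. Thus, $x$ agrees with a stack.

Secondly, suppose $x_{pr}=1$ for some distinct $p,r$ in a part $L$. Tightness gives $x_{pq}=x_{qr}=1$ for all $q\notin L$. Let $L'$ be another part, and let $q,q'\in L'$ be distinct. Tightness of $qpq'$ and $qrq'$ gives

$$
x_{qp}=x_{qq'}=x_{rq'}.
$$

As $L'$ has at least three elements, all $x_{qp}$ and $x_{rq}$ with $q\in L'$ have a common value $\beta$. Tightness of $rqp$ reads $2\beta-x_{rp}=1$, so $\beta=1$.

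Thus, all elements outside $L$ lie in one cluster with $p$. For any $p'\in L$, tightness of $qp'q'$ and $x_{qq'}=1$ give $q\lesssim p'\lesssim q'$. So $p'$ lies in this cluster too, and $x$ agrees with $\mathbf 1$. ∎

### Proof of Lemma 4

Let $K\le m/1000$ be the number of changed pairs. Let $x$ be optimal, and let $\bar x=\mathbf 1-x$.

(1) *Few cross triples are not tight.* For a cross triple, $\sigma_{pqr}=\bar x_{pq}+\bar x_{qr}-\bar x_{pr}$ is a non-negative integer. It is zero precisely if the triple is tight. Define

$$
w_{pqr}=\begin{cases}\dfrac1{2m}&p,r\in B\\[2mm] \dfrac1{2(m-1)}&p,q,r\notin B\\[2mm] \dfrac{m-2}{2(m-1)(m+d)}&q\in B.\end{cases}
$$

From $d(d-1)\le3m$ and $m\ge1000$ follows $d\le m/2$. So every weight is at least $1/(4m)$. In the sum $\sum w_{pqr}\sigma_{pqr}$ over all cross triples, the variables $\bar x$ have the following coefficients.

| Pair | Coefficient |
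|---|---|
| within $B$ | $-2m\cdot\frac1{2m}=-1$ |
| within $A$ or within $C$ | $-\frac{m}{2(m-1)}-\frac{m-2}{2(m-1)}=-1$ |
| between $A$ and $C$ | $2(m-1)\cdot\frac1{2(m-1)}=1$ |
| between $B$ and $A\cup C$ | $\frac{m-2}{2(m+d)}+\frac{m+d-1}{2m}=1-\frac{g}{2m(m+d)}\le1$ |

No coefficient exceeds the value of the pair in $c^0$. Therefore,

$$
\sum w_{pqr}\sigma_{pqr}\ \le\ \sum_{pq\in P_V}c^0_{pq}\bar x_{pq}\ \le\ \varphi_c(\mathbf 1)-\varphi_c(x)+2K\ \le\ 2K.
$$

Hence, at most $8Km$ cross triples are not tight.

(2) *One of the seven alternatives prevails.* We use a sampling argument of the kind common in property testing. Let $R$ consist of three elements of each part, chosen uniformly at random, and let $R'$ be an independent copy. Two given distinct elements both lie in $R\cup R'$ with probability at most $36/m^2$. Put

$$
\delta=8Km\cdot\frac{36}{m^2}\le0.288.
$$

By the union bound, $R\cup R'$ is tight with probability at least $1-\delta$. The same holds for $R\cup\{v\}$ with any fixed $v\in V$, since every triple has two elements other than $v$.

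Let $y$ range over $\mathbf 1$ and the six stacks. Let $\mu_y$ be the probability that $x$ agrees with $y$ on $P_R$. These seven solutions are distinct on $P_R$, so $\sum_y\mu_y\le1$. Lemma 3, applied to $R\cup R'$, gives $\sum_y\mu_y^2\ge1-\delta$. Hence, some $y$ has $\mu_y\ge1-\delta$. Fix this $y$.

(3) *Transitivity extends this to all pairs.* Let $uv\in P_V$. As $3\delta<1$, there is an $R$ such that $x$ agrees with $y$ on $P_R$, and both $R\cup\{u\}$ and $R\cup\{v\}$ are tight. By Lemma 3, $x$ agrees with $y$ on each of these two sets.

If $y=\mathbf 1$, any $r\in R\setminus\{u,v\}$ gives $u\lesssim r\lesssim v$. As $uv$ is arbitrary, $x=\mathbf 1$.

Otherwise, $y$ is the stack of a ranking $(L_1,L_2,L_3)$. If $uv\in L_1\times L_3$, any $r\in R\cap L_2$ gives $u\lesssim r\lesssim v$. If $uv$ is backward, choose $r\in R\setminus\{v\}$ in the part of $v$. Then $x_{ru}=1$ and $x_{rv}=0$, so $x_{uv}=0$. Thus, $x$ follows the ranking. ∎

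### Proof of Lemma 5

(1) *Normalization.* Let $\kappa_s$ be the threshold of $J_s$. We may assume that it lies between 1 and the squared number of elements, since all other inputs are trivial and can be replaced by fixed ones.

Take six disjoint copies of the instance of $J_s$, with value $-1$ between copies. This multiplies the optimal value by 6. Pad the two resulting instances to a common size $h$ with elements all of whose pairs have value $-1$. Denote them by $(W_s,c^s)$, their optimal values by $o_s$, and let $k_s=6\kappa_s-3$. Then $o_s>k_s$ for a yes-instance, and $o_s<k_s$ for a no-instance.

Let $\pi\le2h(h-1)$ be the total number of positive pairs of $c^1$ and $c^2$. The numbers $k_1$, $k_2$ and $\pi$ are multiples of 3.

(2) *Construction.* Let

$$
M=h^3,\qquad K=4M+k_1+k_2+\pi,\qquad g=6M+2(k_1+k_2)-2\pi.
$$

Then $\pi<M$, and $g$ is a positive multiple of 3. Let $d$ be the least positive multiple of 3 for which the integer $m=(d(d-1)+g)/3$ is at least $1000K$. These numbers are polynomially bounded and conform to Def. 6. Obtain $c$ from $c^0$ as follows.

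- Identify $W_1$ and $W_2$ with disjoint subsets of $A$, and let $c=c^s$ on $P_{W_s}$.
- Choose pairwise disjoint sets $B_u\subseteq B$ of size $h^2$, one for each $u\in W_1\cup W_2$. For $q\in B_u$, let $c_{qu}=-1$ if $u\in W_1$, and let $c_{uq}=-1$ if $u\in W_2$.
- Let $c=-1$ on any $M+k_1$ pairs of $B\times C$ and on any $M+k_2$ pairs of $C\times B$.

Exactly $K$ values change, so Lemma 4 applies.

Let $S_1$ consist of $P_{W_1}$ and the forward pairs of $(A,B,C)$. Let $S_2$ consist of $P_{W_2}$ and the forward pairs of $(C,B,A)$. These sets are disjoint.

Every ranking has $T=3m^2+2md$ forward pairs. Put $\theta=T-2M$.

(3) *The solution $\mathbf 1$.* There are $2T$ pairs between parts, and $2m(m-1)+(m+d)(m+d-1)=T-g$ pairs within parts. Thus, $\varphi_{c^0}(\mathbf 1)=T+g$, and

$$
\varphi_c(\mathbf 1)=T+g+2\pi-2(4M+k_1+k_2)=\theta.
$$

(4) *The ranking $(A,B,C)$.* There are $T-M-(M+k_1)=\theta-k_1$ positive forward pairs. Take all of them, together with an optimal solution on $W_1$. This relation is transitive, for three reasons: all pairs in $A\times C$ are positive, all pairs from $W_1$ to $B\cup C$ are positive, and no forward pair ends in $A$. Its value is $\theta+o_1-k_1$.

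Conversely, let $x$ follow this ranking. The forward pairs contribute at most $\theta-k_1$, and $P_{W_1}$ contributes at most $o_1$. All pairs within parts and outside $P_{W_1}\cup P_{W_2}$ have value $-1$.

Suppose $x_{uu'}=1$ for some $uu'\in P_{W_2}$. For every $q\in B_u$, transitivity gives $x_{uq}\ge x_{u'q}$, while $c_{uq}=-1$ and $c_{u'q}=1$. These two pairs together contribute at most 0 instead of 1. So the bound for the forward pairs drops by $h^2$, whereas $P_{W_2}$ contributes at most $h(h-1)$.

Hence, $\varphi_c(x)\le\theta+o_1-k_1$, and equality requires $x^{-1}(1)\subseteq S_1$.

(5) *The ranking $(C,B,A)$.* Reverse all pairs in (4) and exchange the indices 1 and 2. The best value is $\theta+o_2-k_2$, and attaining it requires $x^{-1}(1)\subseteq S_2$.

(6) *The other four rankings.* Here, $B$ is first or last. At least $M$ forward pairs between $B$ and $A$ are negative, and so are at least $M$ forward pairs between $B$ and $C$. One of these two blocks is $L_1\times L_3$, on which a solution that follows the ranking equals 1. So the forward pairs contribute at most $T-3M$. The total is at most $T-3M+\pi<\theta$.

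(7) *Comparison.* By Lemma 4, every optimal solution is covered by (3)–(6). If both inputs are no-instances, every solution that follows a ranking has a value below $\theta$. Then $\mathbf 1$ is the only optimal solution. If $J_s$ is the only yes-instance, then $\theta+o_s-k_s$ exceeds $\theta$ and the values of all other rankings. Then every optimal $x$ has $x^{-1}(1)\subseteq S_s$. ∎

### Proof of Theorem 4

Suppose a polynomial-time algorithm is sound on instances with values in $\{-1,1\}$ and fixes a variable in all sufficiently large ones. By solving the smaller ones through enumeration, we may assume that it does so whenever $|V|\ge2$. We use it to decide satisfiability.

Given a formula $\Phi$, let $\Phi_1$ and $\Phi_2$ result from setting its first variable to false and to true. Map these formulas to inputs $J_1,J_2$ of $\Pi$ by a fixed polynomial-time reduction. Apply Lemma 5, run the algorithm, and take one variable $x_{pq}$ that it fixes.

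(1) If $x_{pq}$ is fixed to 0, some optimal solution differs from $\mathbf 1$. By Lemma 5(1), $\Phi$ is satisfiable, and we stop.

(2) If $x_{pq}$ is fixed to 1, choose $s\in\{1,2\}$ with $pq\notin S_s$. This is possible because $S_1$ and $S_2$ are disjoint. By Lemma 5(2), it is not the case that $\Phi_s$ is satisfiable while $\Phi_{3-s}$ is not. So $\Phi$ is satisfiable if and only if $\Phi_{3-s}$ is, and we continue with $\Phi_{3-s}$.

Each round takes polynomial time and removes one variable without enlarging the formula. A formula without variables is evaluated directly. Hence, P = NP. ∎
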